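\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\amin}{a_{\min}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\textbf{The Critical Cooling Rate for Global Minimization by a Non-Monotone Line Search with Random Directions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how slowly the relaxation term $\tau_k$ of a non-monotone Armijo line search must decrease for the iterates to approach a global minimizer. The objective is a $C^2$ function on $\R^n$, bounded below, with nondegenerate critical points and a Lipschitz gradient that grows linearly at infinity. The Armijo constant is at most $1/2$, and the directions are negative gradients perturbed by uniform noise whose relative size lies between an explicit threshold and one. For backtracking factor $\beta$ and $\tau_k=\sigma\exp(-\sqrt{\gamma\ln(k+1)})$, the critical value is $\gamma_*=8\ln(1/\beta)/n$, whatever the heights of the barriers. If $\gamma<\gamma_*$, the function values converge almost surely to the global minimum. If $\gamma>\gamma_*$ and $\sigma$ is small, every local minimizer captures nearby starting points with high probability. When random extrapolation steps are added, the same dichotomy holds for $\tau_k=\sigma(k+1)^{-\theta}$ with critical exponent $\theta=2/n$. With the same directions and no extrapolation, the Metropolis-based method of Grapiglia and Sachs finds the global minimum with probability at least $1-C\exp(-c\sigma^{1/\theta})$. So does the method of Aminifard and Grapiglia, provided that $\theta$ exceeds a problem-dependent constant.
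\end{abstract}

\section{Introduction}

We are interested in computing
\begin{equation}
f^*=\min_{x\in\R^n}f(x)
\end{equation}
for a smooth function $f$ that may have many non-global local minimizers. Non-monotone line searches \cite{GLL,ZH,SS} are often recommended for this task. Given $x_k$, the gradient $g_k=\nabla f(x_k)$ and a descent direction $d_k$, they accept a step size $a>0$ when
\begin{equation}
f(x_k+ad_k)\le f(x_k)+\rho a\langle g_k,d_k\rangle+\nu_k(a),
\label{eq:test}
\end{equation}
where $\nu_k(a)\ge0$ permits an increase of $f$. The simplest choice is a prescribed \emph{cooling schedule}, that is, a positive nonincreasing sequence $\{\tau_k\}$:
\begin{equation}
\nu_k(a)=\tau_k.\tag{P}
\end{equation}
By analogy with simulated annealing, Grapiglia and Sachs \cite{GS} introduced the Metropolis-based rule
\begin{equation}
\nu_k(a)=\sigma\exp\big(-\max\{\theta,\,f(x_k+ad_k)-f(x_k)\}\ln(k+1)\big),\tag{GS}
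\end{equation}
with $\sigma,\theta>0$. Aminifard and Grapiglia \cite{AG} then proposed the dimensionally consistent rule
\begin{equation}
\nu_k(a)=\sigma\exp\left(-\max\left\{\theta,\,\frac{f_{l(k)}-f(x_k+ad_k)}{\rho a\langle g_k,d_k\rangle}\right\}\ln(k+1)\right),\tag{AG}
\end{equation}
where $f_{l(k)}=\max_{0\le j\le\min\{k,M\}}f(x_{k-j})$. For these two rules we write $\tau_k=\sigma(k+1)^{-\theta}$, so that $\nu_k(a)\le\tau_k$ in all cases.

The experiments in \cite{GS,AG} show that these rules find much better minimizers than the monotone one. Their theory, like that of other non-monotone methods \cite{CST,GS0,DTV}, concerns stationary points. It quantifies the cost of slow cooling, but not its benefit. For simulated annealing on a finite set, the benefit is described by Hajek's theorem \cite{Hajek}: the chain converges in probability to the global minimizers if and only if its temperatures $T_k$ satisfy $\sum_k\exp(-d^*/T_k)=\infty$, where $d^*$ is the depth of the deepest non-global well. To our knowledge, no counterpart is known for the methods of \cite{SS,GS,AG}.

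We prove such a counterpart. We keep the backtracking scheme of \cite{GS,AG}, in which each search starts from the previous step size divided by $\beta\in(0,1)$. We use random directions that satisfy the gradient-related condition of those papers. Under assumptions A1--A3 below (nondegenerate critical points, linear growth of the gradient, $\rho\le1/2$, and enough noise in the directions), our results are as follows.
\begin{itemize}
\item For rule (P), the critical schedule is
\begin{equation}
\tau_k=\sigma\exp\Big(-\sqrt{\gamma_*\ln(k+1)}\Big),\qquad \gamma_*=\frac{8\ln(1/\beta)}{n}.
\label{eq:critical}
\end{equation}
If $\gamma_*$ is replaced by a smaller positive constant, then $f(x_k)-f^*=\mathcal O(\tau_k)$ almost surely, from every noncritical starting point. If it is replaced by a larger one and $\sigma$ is small, then each local minimizer captures nearby starting points with high probability. In contrast with Hajek's theorem, the threshold does not depend on $f$.
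\item If the search extrapolates at randomly chosen iterations, the same dichotomy holds for $\tau_k=\sigma(k+1)^{-\theta}$. The two cases are $\theta\le2/n$ and $\theta>2/n$.
\item Without extrapolation, rules (GS) and (AG) are subject to this capture for every $\theta>0$. Nevertheless, their probability of missing the global minimum is at most $C\exp(-c\sigma^{1/\theta})$. This holds for (GS) with any $\theta>0$, and for (AG) when $\theta$ is large enough, depending on $f$.
\end{itemize}
The constants in our estimates, other than the thresholds, depend on $f$ and may be exponentially large or small in $n$. We make no claim about the BFGS directions used in the experiments of \cite{GS,AG}.

Escape from wells by jumps is known for other algorithms. Annealing with long-range proposals admits fast cooling \cite{SH,Belisle}, L\'evy noise gives exit times that are polynomial in the noise level and insensitive to barrier heights \cite{IP}, and state-dependent noise gives power-law escape rates \cite{Mori} and algebraic global convergence \cite{ERY}. In those works the escape is driven by the injected noise itself. Here the noise is smaller than the gradient, and a monotone search with the same directions never leaves a small neighborhood of a local minimizer (Proposition \ref{prop:needed}). The jumps are produced by the interaction between the relaxation term and the step-size update. The fact that geometrically growing step sizes first contract and then expand the error was used in \cite{CS} to speed up local convergence. Other effects of large steps are studied in \cite{KT,Galli}.

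Section 2 describes the method and its basic properties. Section 3 proves convergence to global minimizers. Section 4 proves the matching capture results and deduces the critical rates.

\section{The Method and its Basic Properties}

We begin with an informal explanation of \eqref{eq:critical}. With a small relaxation term $\tau$, the iterates move around a local minimizer at a distance of order $\sqrt\tau$. Occasionally one of them lands much closer. The following steps are then so short that they all satisfy \eqref{eq:test}. Each of them multiplies the step size by $1/\beta$, and the distance to the minimizer by roughly the step size. After $J$ such steps the step size is about $\beta^{-J}$, and the distance has grown by about $\beta^{-J^2/2}$. If the distance returns to $\sqrt\tau$ just when $\beta^{-J}\approx\tau^{-1/2}$, the next trial point is at a distance of order one, possibly in a lower well. The required landing has probability about
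\[
\beta^{nJ^2/2}=\exp\left(-\frac{n\ln^2(1/\tau)}{8\ln(1/\beta)}\right),
\]
and \eqref{eq:critical} is the borderline for the summability of these probabilities. We will prove that this mechanism is always available, and that no other one is substantially more likely.

\begin{mdframed}
\noindent\textbf{Algorithm 1.} Non-monotone line search with random gradient-related directions
\\[0.12cm]
\textbf{Step 0.} Choose $x_0$ with $\nabla f(x_0)\ne0$, $\alpha_0>0$, $\beta,\rho\in(0,1)$, $\kappa,\omega\in[0,1)$, and one of the rules (P), (GS), (AG). Set $k:=0$.
\\[0.1cm]
\textbf{Step 1.} Draw $\xi_k$ uniformly from the unit ball of $\R^n$ and set $d_k=-g_k+\kappa\|g_k\|\xi_k$. We say that $a>0$ \emph{passes} if it satisfies \eqref{eq:test}.
\\[0.1cm]
\textbf{Step 2.1.} Let $a_k$ be the first of $\alpha_k,\beta\alpha_k,\beta^2\alpha_k,\dots$ that passes.
\\[0.1cm]
\textbf{Step 2.2.} If $a_k=\alpha_k$, then with probability $\omega$ \emph{extrapolate}: as long as $a_k/\beta$ passes, replace $a_k$ by $a_k/\beta$.
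\\[0.1cm]
\textbf{Step 3.} Set $x_{k+1}=x_k+a_kd_k$, $\alpha_{k+1}=a_k/\beta$, $k:=k+1$, and return to Step 1.
\end{mdframed}

All random draws are independent, and $\F_k$ is the $\sigma$-field generated by those made before iteration $k$. All step sizes belong to $\Lambda=\{\alpha_0\beta^i:i\in\mathbb Z\}$. The directions satisfy
\begin{equation}
\langle g_k,d_k\rangle\le-(1-\kappa)\|g_k\|^2,\qquad(1-\kappa)\|g_k\|\le\|d_k\|\le2\|g_k\|.
\label{eq:dir}
\end{equation}
Hence, for $\omega=0$, Algorithm 1 is an instance of the methods in \cite{GS,AG}, and their complexity bounds hold for every realization. We make the following assumptions.
\\[0.2cm]
\textbf{A1.} $f$ is of class $C^2$ and bounded below, and $\nabla f$ is $L$-Lipschitz.
\\[0.15cm]
\textbf{A2.} The set $\mathcal C$ of critical points of $f$ is finite and nonempty, and there is $\mu>0$ such that $\|\nabla f(x)\|\ge\mu\dist(x,\mathcal C)$ for all $x$.
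\\[0.15cm]
\textbf{A3.} $\rho\le1/2$ and $(2-\beta)/(2+\beta)<\kappa<1$.
\\[0.2cm]
Under A1, assumption A2 says exactly that all critical points are nondegenerate and that $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|/\|x\|>0$. It does not restrict the number, depth or position of the wells, and it holds for the Rastrigin function. It implies that the eigenvalues of $\nabla^2f$ at critical points have absolute value at least $\mu$. Since
\begin{equation}
\|\nabla f(x)\|^2\le2L\big(f(x)-\inf f\big),
\label{eq:gap}
\end{equation}
it also implies that the minimum is attained. Assumption A3 does not involve $f$. For $\beta=\rho=1/2$, as in \cite{GS,AG}, it reads $3/5<\kappa<1$.

We write $c,C$ for positive constants that may change from line to line. Unless stated otherwise, they depend only on $f,\alpha_0,\beta,\rho,\kappa,\omega$ and on the exponent $s$ that appears below. The same holds for the meaning of ``$\tau$ small''. Balls $B(x,r)$ are closed. Let $f^*=v_0<v_1<\dots<v_m$ be the critical values of $f$, and put $v_{m+1}=v_m+1$. Finally, let
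\[
\amin=\min\left\{\alpha_0,\frac{\beta(1-\rho)(1-\kappa)}{2L}\right\},\qquad
\delta=\min\left\{1,\frac{2\mu^2\rho(1-\kappa)\amin}{L}\right\},\qquad K=\frac4\delta .
\]
A step $a$ passes if and only if $G_k(a)\le\nu_k(a)$, where $G_k(a)=f(x_k+ad_k)-f(x_k)-\rho a\langle g_k,d_k\rangle$. By A1,
\begin{equation}
f(x_k+ad_k)-f(x_k)\le G_k(a)\le(1-\rho)a\langle g_k,d_k\rangle+\tfrac L2\|ad_k\|^2\le\tfrac L2\|ad_k\|^2.
\label{eq:G}
\end{equation}

Our first lemma is deterministic. It shows that, for small relaxation terms, critical values can only be crossed downwards.

\begin{lemma}\label{lem:det}
Suppose that A1 and A2 hold.
\begin{itemize}
\item[(a)] We have $\alpha_k,a_k\ge\amin$. If $\bar x$ is a critical point nearest to $x_k$ and $a\ge\amin$ passes, then
\begin{equation}
f(x_k+ad_k)\le f(x_k)-\rho(1-\kappa)a\|g_k\|^2+\tau_k\le f(x_k)-\delta|f(x_k)-f(\bar x)|+\tau_k.
\label{eq:descent}
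\end{equation}
In particular,
\begin{equation}
f(x_{k+1})-v_m\le(1-\delta)(f(x_k)-v_m)+\tau_k.
\label{eq:top}
\end{equation}
\item[(b)] Let $\tau$ be small and $\tau_t\le2\tau$. From iteration $t$ on, each of the inequalities $f(x_k)\le v_j\pm K\tau$ remains true once it holds. If $f(x_t)\le v_{j+1}-K\tau$, then $f(x_k)\le v_j+K\tau$ for all $k\ge t+C\ln(1/\tau)$.
\item[(c)] If, in (b), $f(x_t)\le v_1-K\tau$ and $\tau_k\to0$, then $f(x_k)\to f^*$ and $\dist(x_k,\operatorname{argmin}f)\to0$. If also $\tau_{k+1}/\tau_k\to1$, then $f(x_k)-f^*=\mathcal O(\tau_k)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:dir} and \eqref{eq:G}, every $a\le(1-\rho)(1-\kappa)/(2L)$ passes. The lower bounds follow by induction, as in \cite{GS0}. Step 2.2 terminates because $f$ is bounded below. Inequality \eqref{eq:descent} follows from \eqref{eq:test}, \eqref{eq:dir} and $|f(x_k)-f(\bar x)|\le\frac L2\|x_k-\bar x\|^2\le\frac{L}{2\mu^2}\|g_k\|^2$. Since $f(\bar x)\le v_m$, we obtain \eqref{eq:top}.

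(b) Let $h(y)=\min_{0\le j\le m+1}|y-v_j|$ and $\Phi(y)=y-\delta h(y)+2\tau$. The function $\Phi$ is nondecreasing, and $f(x_{k+1})\le\Phi(f(x_k))$ for $k\ge t$. Moreover, $\Phi(y)\le y-\delta h(y)/2$ whenever $h(y)\ge K\tau$. For small $\tau$ we have $h(v_j\pm K\tau)=K\tau$, which gives the first claim. On the upper half of $[v_j,v_{j+1}]$, the map $y\mapsto y-\delta h(y)/2$ multiplies the distance to $v_{j+1}$ by $1+\delta/2$. On the lower half, it multiplies the distance to $v_j$ by $1-\delta/2$. This gives the second claim.

(c) Applying (b) at later times with arbitrarily small values of $\tau$ gives $f(x_k)\to f^*$. The statement on distances follows from \eqref{eq:gap} and A2. For large $k$ we have $h(f(x_k))=f(x_k)-f^*$, so that $f(x_{k+1})-f^*\le(1-\delta)(f(x_k)-f^*)+\tau_k$. This gives the rate.
\end{proof}

The next lemma controls the probability of coming very close to a critical point.

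\begin{lemma}\label{lem:mom}
Suppose that A1--A3 hold, and let $0<s<n$. Almost surely $g_k\ne0$ for all $k$, and
\begin{equation}
\E\left[\|g_{k+1}\|^{-s}\mathbf 1_{\{a_k\ge a\}}\mid\F_k\right]\le C_s\,(a\|g_k\|)^{-s}\qquad\text{for all }a>0.
\label{eq:one}
\end{equation}
Moreover, there is a constant $A$ with the following property. Let $\tau>0$ and $t\le T$. Suppose that, at the iterations $t,\dots,T-1$, every $a\le A$ with $G_k(a)\le\tau$ passes. Then
\begin{equation}
\E\left[\|g_T\|^{-s}\mid\F_t\right]\le C\tau^{-s/2}+C\,2^{-(T-t)}\|g_t\|^{-s}.
\label{eq:many}
\end{equation}
\end{lemma}

\begin{proof}
Fix $b\in\Lambda$. Given $\F_k$, the point $x_k+bd_k$ is uniform in a ball of radius $R=b\kappa\|g_k\|$. By A2, the set $\{\|\nabla f\|\le u\}$ is covered by $|\mathcal C|$ balls of radius $u/\mu$. Therefore
\[
\P\big(\|\nabla f(x_k+bd_k)\|\le u\mid\F_k\big)\le|\mathcal C|\left(\frac{u}{\mu R}\right)^n .
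\]
Since $s<n$, it follows that $\E[\|\nabla f(x_k+bd_k)\|^{-s}\mid\F_k]\le CR^{-s}$. Summing this geometric series over the $b\in\Lambda$ with $b\ge a$ gives \eqref{eq:one}. With $a=\amin$, it shows that $g_{k+1}\ne0$ almost surely.

Choose $A$ such that $C_s(\beta A)^{-s}\le1/2$, and call an index $k$ \emph{small} if $\|g_k\|\le r:=A^{-1}\sqrt{\tau/(2L)}$. At a small index every $a\le A$ passes, by \eqref{eq:G}, so $a_k\ge\min\{\alpha_k,\beta A\}$. Thus, if $j+1,\dots,T-1$ are all small, then $a_k\ge\beta A$ for $j+i_0\le k<T$, where $i_0$ is a constant. We apply \eqref{eq:one} with $a=\beta A$ at these iterations and with $a=\amin$ at the remaining ones, and obtain
\[
\E\left[\|g_T\|^{-s}\mathbf 1_{\{j+1,\dots,T-1\text{ small}\}}\mid\F_j\right]\le C\,2^{-(T-j)}\|g_j\|^{-s}.
\]
Now decompose according to the last index $j$ with $t<j<T$ that is not small, taking $j=t$ if there is none. For $j>t$ we have $\|g_j\|^{-s}\le r^{-s}$, and summation over $j$ gives \eqref{eq:many}.
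\end{proof}

To treat the three rules together, we compare them with (P). By \eqref{eq:G}, rule (GS) gives $\nu_k(a)=\tau_k$ whenever $G_k(a)\le\theta$. In particular, it accepts the same steps as (P) once $\tau_k\le\theta$. By \eqref{eq:dir}, \eqref{eq:G} and $f_{l(k)}\ge f(x_k)$, the quotient in (AG) is at most $\hat La$, where $\hat L=2L/(\rho(1-\kappa))$. So (AG) satisfies
\begin{equation}
\nu_k(a)\ge\sigma(k+1)^{-\max\{\theta,\hat La\}}.
\label{eq:AG}
\end{equation}
We call the method \emph{$\tau$-regular} in the following three cases: it uses (P); it uses (GS) with $\omega=0$ and $\theta\ge\tau$; it uses (AG) with $\omega=0$ and $\theta\ge\hat L/\tau$. In each case,
\begin{equation}
\tau_k\ge\tau,\quad a\le1/\tau,\quad G_k(a)\le\tau\qquad\Longrightarrow\qquad a\text{ passes at iteration }k.
\label{eq:reg}
\end{equation}

\section{Convergence to Global Minimizers}

Our results are expressed through the functions
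\[
\psi_s(\tau)=\begin{cases}\exp\left(-\dfrac{s\ln^2(1/\tau)}{8\ln(1/\beta)}\right),&\text{if }\omega=0,\\[2mm]\tau^{s/2},&\text{if }\omega>0.\end{cases}
\]
By A3, we can fix $\kappa'\in(0,\kappa)$ such that $\zeta_\pm=1\pm\kappa'$ satisfy
\begin{equation}
\beta\zeta_+>2\zeta_-.
\label{eq:zeta}
\end{equation}
The next lemma shows that, near a critical point, the iterates can follow a prescribed path at a constant cost in probability per step, however large the step size is.

\begin{lemma}\label{lem:track}
Suppose that A1--A3 hold. For every sufficiently small $\eta>0$ there is $r_\eta>0$ with the following property. Let $\bar x\in\mathcal C$, $H=\nabla^2f(\bar x)$ and $z_k=x_k-\bar x$. Let $\|S-I\|\le\kappa'$, $a\ge\amin$, $0<\|w\|\le r_\eta$ and $w^+=(I-aSH)w$. If $\|z_k-w\|\le\eta\|w\|$, then, given $\F_k$, the vector $z_k+ad_k$ is uniform in a ball of radius at most $2La\|w\|$ that contains $B(w^+,\eta a\|w\|)$. In particular, if $\|w^+\|\ge c\,a\|w\|$ with $c\le1$, then
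\begin{equation}
\P\big(\|z_k+ad_k-w^+\|\le\eta\|w^+\|\mid\F_k\big)\ge\left(\frac{c\eta}{2L}\right)^n.
\label{eq:track}
\end{equation}
\end{lemma}

\begin{proof}
Choose $r_\eta$ such that $\|\nabla^2f-H\|\le\eta$ on $B(\bar x,2r_\eta)$. Then $\|g_k-Hw\|\le(L+2)\eta\|w\|$. The ball in question has center $z_k-ag_k$ and radius $a\kappa\|g_k\|\le2La\|w\|$. We have
\begin{align*}
\|z_k-ag_k-w^+\|&\le\eta\|w\|+a(L+2)\eta\|w\|+a\kappa'\|Hw\|,\\
a\kappa\|g_k\|&\ge a\kappa\|Hw\|-a(L+2)\eta\|w\|.
\end{align*}
So the radius exceeds the distance from the center to $w^+$ by at least
\[
a\|w\|\left[(\kappa-\kappa')\mu-\eta(\amin^{-1}+2L+4)\right].
\]
For small $\eta$, this is at least $\eta a\|w\|$. Comparing volumes with $B(w^+,c\eta a\|w\|)$ gives \eqref{eq:track}.
\end{proof}

A \emph{$\tau$-window} is an interval of iterations $[t,t+N)$ on which $\tau\le\tau_k\le2\tau$. Put $V_k=(\sqrt\tau/\|g_k\|)^{1/2}$. By \eqref{eq:reg} and \eqref{eq:many} with $s=1/2$, there is a constant $C_0\ge1$ such that, for small $\tau$ and a $\tau$-regular method,
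\begin{equation}
\E[V_T\mid\F_t]\le C_0+C_02^{-(T-t)}V_t\qquad\text{whenever }t<T\text{ and }\tau_{T-1}\ge\tau.
\label{eq:drift}
\end{equation}
The following lemma is the core of the paper.

\begin{lemma}\label{lem:trial}
Suppose that A1--A3 hold. For a sufficiently large constant $C$, define
\begin{equation}
(\ell,q)=\begin{cases}\big(\lceil C\ln(1/\tau)\rceil,\ \tau^C\psi_n(\tau)\big),&\text{if }\omega=0,\\ \big(\lceil C\rceil,\ \psi_n(\tau)/C\big),&\text{if }\omega>0.\end{cases}
\label{eq:lq}
\end{equation}
Let $\tau$ be small, let the method be $\tau$-regular, let $[t,t+\ell)$ be a $\tau$-window, and let $v\in\{v_1,\dots,v_m\}$. On the event $\{f(x_t)\le v+K\tau,\ V_t\le4C_0\}$,
\[
\P\big(f(x_{t+\ell})\le v-K\tau\mid\F_t\big)\ge q.
\]
\end{lemma}

\begin{proof}
We speak of \emph{success} when $f(x_k)\le v-K\tau$. By Lemma \ref{lem:det}(b), success persists, and $f(x_k)\le v+K\tau$ for all $k\ge t$. By \eqref{eq:descent}, if $x_{k+1}$ is not a success, then
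\begin{equation}
a_k\|g_k\|^2\le C\tau,\qquad\dist(x_k,\mathcal C)\le C_1\sqrt\tau,\qquad\|x_{k+1}-x_k\|\le C\tau/\|g_k\|,
\label{eq:stuck}
\end{equation}
for a constant $C_1$. We may therefore assume that $|f(x_t)-v|\le K\tau$ and $\|x_t-\bar x\|\le C_1\sqrt\tau$ for some $\bar x\in\mathcal C$, since otherwise success is certain. For small $\tau$, this forces $f(\bar x)=v$. Let $H=\nabla^2f(\bar x)$ and $z_k=x_k-\bar x$, and let $x^*$ be a global minimizer. The hypothesis on $V_t$ means that $\|g_t\|\ge c\sqrt\tau$.

We construct a route to success in three stages, and multiply their conditional probabilities. The number $\eta$ of Lemma \ref{lem:track} is fixed, independently of $\tau$, small enough for the requirements below.

\medskip\noindent\emph{Stage 1: leaving a saddle point, or reducing the step size.}
If $H$ is positive definite, let $\lambda$ be its largest eigenvalue. Otherwise, let $\lambda$ be a negative eigenvalue. Let $e$ be a corresponding unit eigenvector, and let $u_k=\langle z_k,e\rangle$. Choose $e_k\in\{e,-e\}$ with $\langle-Hz_k,e_k\rangle=|\lambda u_k|$. The event
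\[
E_k=\{\kappa\langle\xi_k,e_k\rangle\ge(\kappa+\kappa')/2\}
\]
has a fixed positive conditional probability. If $\|z_k\|\le C_1\sqrt\tau$, then $\|g_k-Hz_k\|=o(\|Hz_k\|)$ as $\tau\to0$. So on $E_k$ we have $\langle d_k,e_k\rangle\ge|\lambda u_k|+\kappa'\|Hz_k\|$. Since $\langle z_k,e_k\rangle=-\operatorname{sign}(\lambda)|u_k|$, this gives
\begin{equation}
|u_{k+1}|\ge a_k\big(|\lambda u_k|+\kappa'\|Hz_k\|\big)-\operatorname{sign}(\lambda)|u_k|\ge\big(a_k\zeta_+|\lambda|-\operatorname{sign}(\lambda)\big)|u_k|.
\label{eq:grow}
\end{equation}
We claim that, for a large constant $N_1$, on $E_t\cap\dots\cap E_{t+N_1}$ there is $k\in[t,t+N_1]$ such that either $x_{k+1}$ is a success or
\begin{equation}
H\succ0,\qquad\alpha_k\lambda<1/\zeta_-,\qquad\|z_k\|\le C_1\sqrt\tau.
\label{eq:ready}
\end{equation}
Suppose not. Let $k<t+N_1$ satisfy $\|z_k\|\le C_1\sqrt\tau$ and $\|g_k\|\ge c\sqrt\tau$, as $k=t$ does. By \eqref{eq:stuck}, the step has length $\mathcal O(\sqrt\tau)$. So $\bar x$ is still the nearest critical point, and $\|z_{k+1}\|\le C_1\sqrt\tau$. If $\lambda<0$, the factor of $|u_k|$ at the end of \eqref{eq:grow} is at least $1+\amin\mu$. If $\lambda>0$, the failure of \eqref{eq:ready} at $k+1$ gives $a_k\lambda\ge\beta/\zeta_-$, so the factor is at least $\beta\zeta_+/\zeta_--1$, which exceeds $1$ by \eqref{eq:zeta}. In both cases $|u_{k+1}|\ge(1+c)|u_k|$. For $k=t$, the first inequality in \eqref{eq:grow} also gives
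\[
2|u_{t+1}|\ge|u_{t+1}|+|u_t|\ge\amin\kappa'\|Hz_t\|\ge c\sqrt\tau.
\]
Since $\|g_k\|\ge\mu|u_k|$, the argument continues by induction, and $c(1+c)^{N_1-1}\sqrt\tau\le|u_{t+N_1}|\le C_1\sqrt\tau$. For large $N_1$ this is impossible, and the claim follows.

By \eqref{eq:one} with $s=1/2$ and Markov's inequality, the probability that $\|g_k\|\le L\tau^{3/4}$ for some $k\in[t,t+N_1]$ is $\mathcal O(\tau^{1/8})$. Hence, with probability at least $c$, we either succeed or reach a state that satisfies \eqref{eq:ready} and $\|z_k\|\ge\tau^{3/4}$. We continue from the first such state. From now on we require that no extrapolation occurs, unless we say otherwise. This costs a factor $1-\omega$ per iteration.

\medskip\noindent\emph{Stage 2: landing very close to $\bar x$.}
Let $y_0=z_k$, $b_i=\beta^{-i}\alpha_k$ and $y_{i+1}=(I-b_iS_iH)y_i$. Here $S_i$ acts on the eigenspace of each eigenvalue $\lambda'$ of $H$ as multiplication by the point of $[\zeta_-,\zeta_+]$ nearest to $1/(b_i\lambda')$. By \eqref{eq:zeta} and \eqref{eq:ready}, the first index $i$ with $b_i\lambda'\ge1/\zeta_+$ also satisfies $b_i\lambda'\le1/\zeta_-$. At this index the corresponding component of $y_i$ is annihilated. At earlier indices it is multiplied by a number in $(0,1)$. Thus $y_{N_2}=0$ for a constant $N_2$, and $b_i\le C$ for $i\le N_2$. A component of norm $p$ that is multiplied by $1-\vartheta$, with $\vartheta\in[0,1]$, contributes $\lambda'p^2\vartheta(\vartheta/2-1+\rho)$ to the left side of
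\begin{equation}
\tfrac12\langle Hy_{i+1},y_{i+1}\rangle-\tfrac12\langle Hy_i,y_i\rangle-\rho\langle Hy_i,y_{i+1}-y_i\rangle\le0.
\label{eq:nominal}
\end{equation}
So \eqref{eq:nominal} holds because $\rho\le1/2$.

Let $\varepsilon=\eta\amin/2<1$, and let $i_*<N_2$ be the first index with $\|y_{i_*+1}\|\le\varepsilon\|y_{i_*}\|$. Then $c\tau^{3/4}\le\|y_i\|\le C_1\sqrt\tau$ for $i\le i_*$. Suppose that $\|z_{k+i}-y_i\|\le\eta\|y_i\|$ and $\alpha_{k+i}=b_i$, and that $z_{k+i}+b_id_{k+i}$ is within $(1+\amin)\eta\|y_i\|$ of $y_{i+1}$. By \eqref{eq:nominal} and Taylor's formula, $G_{k+i}(b_i)\le C\eta\|y_i\|^2$ with $C$ independent of $\eta$. For small $\eta$ this is at most $\tau$, so $b_i$ passes by \eqref{eq:reg}.

We apply \eqref{eq:track} for $i=0,\dots,i_*-1$. With probability at least $c$, we obtain $\|z_{k+i_*}-y_{i_*}\|\le\eta\|y_{i_*}\|$ and $\alpha_{k+i_*}=b_{i_*}$. By Lemma \ref{lem:track}, the next trial vector is then uniform in a ball of radius at most $C\sqrt\tau$ that contains $B(0,\varepsilon\|y_{i_*}\|)$. By the previous paragraph, it is accepted if it falls in this smaller ball. Put $k'=k+i_*+1$. We have shown that, for any $w_1$ with $0<\|w_1\|\le\tau^{4/5}$,
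\begin{equation}
\P\big(\|z_{k'}-w_1\|\le\eta\|w_1\|,\ \alpha_{k'}=b_{i_*+1}\mid\F_k\big)\ge c\left(\|w_1\|/\sqrt\tau\right)^n.
\label{eq:hit}
\end{equation}
Both $k'$ and $b_{i_*+1}\in[\amin,C]$ are known at iteration $k$, so $w_1$ may depend on them.

\medskip\noindent\emph{Stage 3: the jump.}
Take $\eta$ so small that $f\le(f^*+v)/2$ on $B^*=B(x^*,2\eta\|x^*-\bar x\|)$. Consider a trial step $a\le1/\tau$ that goes from a point within $\mathcal O(\sqrt\tau)$ of $\bar x$ to a point of $B^*$. Its value of $G$ is at most $-(v-f^*)/2+\mathcal O(\sqrt\tau)<0$. So it passes and gives success. It remains to produce such a step.

\smallskip\noindent\emph{Case $\omega=0$.}
Let $\hat b_i=b_{i_*+i}$ for $i\ge1$. Choose $\zeta_i\in[\zeta_-,\zeta_+]$ at distance at least $\kappa'/(n+1)$ from each of the at most $n$ numbers $1/(\hat b_i\lambda')$. Then the singular values of $I-\hat b_i\zeta_iH$ lie in $[c\hat b_i,C\hat b_i]$. Given $J$, define a path backwards from the target:
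\[
w_{J+1}=x^*-\bar x,\qquad w_i=(I-\hat b_i\zeta_iH)^{-1}w_{i+1},\quad i=J,\dots,1.
\]
The factors $(c\hat b_i)^{-1}$ are bounded, and only boundedly many of them exceed one. Hence $\|w_i\|\le C/\hat b_J$ for all $i\le J$. Let $J$ be the least integer for which this bound is at most $\sqrt{\tau/(8L)}$. Then $\hat b_J\le C\tau^{-1/2}\le1/\tau$ and
\[
J=\frac{\ln(1/\tau)}{2\ln(1/\beta)}+\mathcal O(1),\qquad
\ln\|w_1\|=-\frac{J^2}{2}\ln\frac1\beta+\mathcal O(J)=-\frac{\ln^2(1/\tau)}{8\ln(1/\beta)}+\mathcal O\big(\ln(1/\tau)\big).
\]
For $i<J$, a step from $B(w_i,\eta\|w_i\|)$ to $B(w_{i+1},\eta\|w_{i+1}\|)$ has length at most $\sqrt{2\tau/L}$. So it passes, by \eqref{eq:G} and \eqref{eq:reg}, and the next initial step size is $\hat b_{i+1}$. We use \eqref{eq:hit} once and \eqref{eq:track} $J$ times. The last trial point lies in $B^*$. The probability of this route is at least $c^{J+1}(\|w_1\|/\sqrt\tau)^n\ge\tau^C\psi_n(\tau)$, and it takes $\mathcal O(\ln(1/\tau))$ iterations.

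\smallskip\noindent\emph{Case $\omega>0$.}
Here the rule is (P). Let $w_2=-pH^{-1}(x^*-\bar x)$, where $p>0$ is determined by $\frac12\langle Hw_2,w_2\rangle=\beta\tau_{k'}$. Then $p\asymp\sqrt\tau$. By \eqref{eq:zeta}, there is $b\in\Lambda$ with $\zeta:=1/(bp)\in[\zeta_-,\zeta_+]$. Put
\[
w_1=(I-\beta bH)^{-1}w_2,\qquad w_3=(I-b\zeta H)w_2=w_2+x^*-\bar x.
\]
We have $b\asymp\tau^{-1/2}$ and $\|w_1\|\asymp\tau$, so the event in \eqref{eq:hit} has probability at least $c\tau^{n/2}$. Given that event, \eqref{eq:track} shows that $\|z_{k'}+\beta bd_{k'}-w_2\|\le\eta\|w_2\|$ with probability at least $c$. In that case, since $\|z_{k'}\|$ and $\|g_{k'}\|$ are $\mathcal O(\tau)$, we have uniformly for $0<a\le b$
\[
G_{k'}(a)=\frac{a^2}2\langle Hd_{k'},d_{k'}\rangle+o(\tau)=\left(\frac a{\beta b}\right)^2\big(1+\mathcal O(\eta)\big)\beta\tau_{k'}+o(\tau).
\]
For small $\eta$ and $\tau$, every $a\le\beta b$ passes and $b$ does not. With probability $\omega$, iteration $k'$ extrapolates, and then $a_{k'}=\beta b$ and $\alpha_{k'+1}=b$. By \eqref{eq:track}, the next trial point is within $\eta\|w_3\|$ of $\bar x+w_3$ with probability at least $c$, and so it lies in $B^*$. This route has probability at least $c\tau^{n/2}$ and takes a bounded number of iterations.
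\end{proof}

We now repeat this attempt throughout a window. The weight $1+bV_k$ in the proof is the device used by Hairer and Mattingly \cite{HM} for Harris' theorem.

\begin{lemma}\label{lem:window}
Suppose that A1--A3 hold. There is $\bar\tau>0$, independent of $x_0$, with the following property. Let $\tau\le\bar\tau$, let the method be $\tau$-regular, let $[t,t+N)$ be a $\tau$-window, and let $1\le j\le m$. If $f(x_t)\le v_{j+1}-K\tau$ on an event $D\in\F_t$, then
\begin{equation}
\P\big(D\cap\{f(x_{t+N})>v_j-K\tau\}\big)\le\big(\P(D)+Cq\big)\exp\left(-\frac q{3\ell}\big(N-C\ln(1/\tau)\big)_+\right),
\label{eq:window}
\end{equation}
where $\ell,q$ are given by \eqref{eq:lq} and $C$ may depend on $x_0$.
\end{lemma}

\begin{proof}
The bound is trivial for $N\le C\ln(1/\tau)$. Otherwise, Lemma \ref{lem:det}(b) gives a deterministic time $t'=t+\mathcal O(\ln(1/\tau))$ in the window from which $f(x_k)\le v_j+K\tau$ on $D$. Let $b=q/(2C_0)$ and $Z_k=(1+bV_k)\mathbf 1_{\{f(x_k)>v_j-K\tau\}}$. We claim that, on $D$,
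\[
\E[Z_{k+\ell}\mid\F_k]\le(1-q/3)Z_k\qquad\text{for }t'\le k\le t+N-\ell.
\]
If $Z_k=0$, then $Z_{k+\ell}=0$. Let $Z_k>0$. We may assume that $C_02^{-\ell}\le1/4$, so \eqref{eq:drift} gives $\E[V_{k+\ell}\mid\F_k]\le C_0+V_k/4$. If $V_k\le4C_0$, Lemma \ref{lem:trial} yields
\[
\E[Z_{k+\ell}\mid\F_k]\le1-q+bC_0+bV_k/4=1-q/2+bV_k/4\le(1-q/3)Z_k.
\]
If $V_k>4C_0$, then $bV_k>2q$, and
\[
\E[Z_{k+\ell}\mid\F_k]\le1+bV_k/2\le\frac{1+q}{1+2q}\,Z_k\le(1-q/3)Z_k.
\]
This proves the claim. By \eqref{eq:drift}, $\E V_{t'}\le C_0(1+\|g_0\|^{-1/2})$, so $\E[Z_{t'}\mathbf 1_D]\le\P(D)+Cq$. Iterating the claim $\lfloor(t+N-t')/\ell\rfloor$ times gives \eqref{eq:window}.
\end{proof}

\begin{theorem}\label{thm:global}
Suppose that A1--A3 hold, and let Algorithm 1 use (P) with $\tau_k\to0$. Assume that
\begin{equation}
\sum_k\psi_s(\tau_k)=\infty
\label{eq:diverge}
\end{equation}
for some $s>n$ if $\omega=0$, or for $s=n$ if $\omega>0$. Then, for every noncritical $x_0$, almost surely
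\[
f(x_k)\to f^*\qquad\text{and}\qquad\dist(x_k,\operatorname{argmin}f)\to0.
\]
If $\tau_{k+1}/\tau_k\to1$, then almost surely $f(x_k)-f^*=\mathcal O(\tau_k)$.
\end{theorem}

\begin{proof}
We consider only integers $i$ for which $2^{-i}$ is small. Let $t_i=\min\{k:\tau_k\le2^{1-i}\}$ and $N_i=t_{i+1}-t_i$. Then $[t_i,t_{i+1})$ is a $2^{-i}$-window, possibly empty. Let $\ell_i,q_i$ be the values \eqref{eq:lq} for $\tau=2^{-i}$, and let $e^{-p_i}$ be the exponential factor in \eqref{eq:window}. In this window $\psi_s(\tau_k)\le Cq_i/\ell_i$. So \eqref{eq:diverge} gives $\sum_iq_iN_i/\ell_i=\infty$. Since $\sum_iiq_i<\infty$, it follows that $\sum_ip_i=\infty$.

We prove by downward induction on $j=m+1,\dots,1$ that, almost surely, $f(x_{t_i})\le v_j-K2^{-i}$ for some $i$. By Lemma \ref{lem:det}(b), the inequality then holds for all larger $i$. For $j=m+1$, the statement follows from \eqref{eq:top}. Assume it for $j+1$, fix $i_0$, and define for $i\ge i_0$ the decreasing events
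\[
D_i=\{f(x_{t_{i_0}})\le v_{j+1}-K2^{-i_0}\}\cap\bigcap_{i_0\le i'<i}\{f(x_{t_{i'+1}})>v_j-K2^{-i'}\}.
\]
Lemma \ref{lem:window} gives $\P(D_{i+1})\le(\P(D_i)+Cq_i)e^{-p_i}$. Hence $\lim_i\P(D_i)\le C\sum_{i\ge i_1}q_i$ for every $i_1\ge i_0$, and the limit is zero. A union over $i_0$ completes the induction. The case $j=1$ and Lemma \ref{lem:det}(c) give the theorem.
\end{proof}

The schedules of \cite{GS,AG} do not satisfy \eqref{eq:diverge} when $\omega=0$. The next theorem shows that a large $\sigma$ compensates for this, up to a small probability of failure.

\begin{theorem}\label{thm:metropolis}
Suppose that A1--A3 hold and $\omega=0$. There is $\theta_0$, depending only on $f,\alpha_0,\beta,\rho,\kappa$, with the following property. Let Algorithm 1 use either (GS) with any $\theta>0$, or (AG) with $\theta\ge\theta_0$ and any $M$. Then, for every noncritical $x_0$,
\[
\P\big(f(x_k)\to f^*\big)\ge1-C\exp\big(-c\,\sigma^{1/\theta}\big),
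\]
where $c,C>0$ may depend on $x_0$ and $\theta$, but not on $\sigma$.
\end{theorem}

\begin{proof}
Let $\theta_0=\hat L/\bar\tau$. Put $\tau=\min\{\bar\tau,\theta\}$ for (GS) and $\tau=\bar\tau$ for (AG), so that the method is $\tau$-regular. It suffices to consider large $\sigma$. The indices with $(\sigma/2\tau)^{1/\theta}\le k+1\le(\sigma/\tau)^{1/\theta}$ form a $\tau$-window of length at least $c\sigma^{1/\theta}$. Let $t$ be its first index. By \eqref{eq:top},
\[
f(x_t)-v_m\le(1-\delta)^t(f(x_0)-v_m)+2\tau\sum_{i=1}^{t}(1-\delta)^{i-1}\left(\frac{t+1}{t+1-i}\right)^\theta.
\]
The last fraction is at most $1+i$, so the sum tends to $1/\delta$ as $\sigma\to\infty$, by dominated convergence. Thus $f(x_t)\le v_m+K\tau\le v_{m+1}-K\tau$ for large $\sigma$. If $m\ge1$, split the window into $m$ consecutive parts of length at least $c\sigma^{1/\theta}$, and apply Lemma \ref{lem:window} to them with $j=m,\dots,1$. Since $\tau$ is fixed, the probability that $f(x_k)>v_1-K\tau$ at the end of the window is at most $C\exp(-c\sigma^{1/\theta})$. Outside this event, Lemma \ref{lem:det}(c) applies.
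\end{proof}

For $\theta>1$, the methods of Theorem \ref{thm:metropolis} retain the $\mathcal O(\epsilon^{-2})$ bounds of \cite{GS,AG} for finding $\epsilon$-approximate stationary points, with a constant that grows linearly in $\sigma$. So, on a fixed problem, any success probability below one can be obtained without worsening the exponent of $\epsilon$.

\section{Capture by Local Minimizers and the Critical Rates}

Throughout this section, $\bar x$ is a local minimizer, $z_k=x_k-\bar x$ and $\Delta_k=f(x_k)-f(\bar x)$. We fix a ball $U=B(\bar x,R)$ on which $\nabla^2f\succeq(\mu/2)I$ and on which $\bar x$ is the nearest critical point. For $x_k\in U$,
\begin{equation}
\tfrac\mu4\|z_k\|^2\le\Delta_k\le\tfrac L2\|z_k\|^2,\qquad\mu\|z_k\|\le\|g_k\|\le L\|z_k\|.
\label{eq:local}
\end{equation}
For $r>0$, let $W=\{x\in U:f(x)-f(\bar x)\le\mu r^2/4\}\subset B(\bar x,r)$. The next lemma shows that every exit from $W$ is preceded by a very small gradient and a very large step size.

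\begin{lemma}\label{lem:exit}
Suppose that A1 and A2 hold. Let $r$ be sufficiently small, $x_0\in W$ and $\tau_0\le\delta\mu r^2/4$. Then $x_1\in W$. If $x_{k+2}$ is the first iterate outside $W$, then
\begin{equation}
\|g_k\|\le C\tau_k\qquad\text{and}\qquad a_k\sqrt{\tau_k}\ge c.
\label{eq:exit}
\end{equation}
If the iterates never leave $W$ and $\tau_k\to0$, then $x_k\to\bar x$.
\end{lemma}

\begin{proof}
Let $x_j\in W$. By \eqref{eq:descent}, if $a\ge\amin$ passes, then
\[
f(x_j+ad_j)-f(\bar x)\le(1-\delta)\Delta_j+\tau_j\le\mu r^2/4.
\]
This gives the last statement. It also shows that such a trial point lies in $W$ whenever it lies in $U$. In that case, the trial point with step $a/\beta$ lies in $B(\bar x,r+2r/\beta)\subset U$. Therefore, if $x_j+\alpha_jd_j\in U$, both backtracking and extrapolation end in $W$.

Consequently, $x_{j+1}\notin W$ requires $\alpha_j\|d_j\|\ge R/2$, and so $\alpha_j\ge R/(4\|g_j\|)\ge R/(4Lr)$. For small $r$, this excludes $j=0$. With $j=k+1$ it gives
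\begin{equation}
a_k\ge\frac{\beta R}{4\|g_{k+1}\|}\ge\frac{\beta R}{4Lr}.
\label{eq:big}
\end{equation}
For small $r$, it follows from \eqref{eq:dir} and \eqref{eq:local} that
\begin{equation}
\|z_{k+1}\|\ge(1-\kappa)a_k\|g_k\|-\|z_k\|\ge\tfrac12(1-\kappa)a_k\|g_k\|,
\label{eq:expand}
\end{equation}
and hence that $\Delta_{k+1}\ge2\Delta_k$. Since $\Delta_{k+1}\le\Delta_k+\tau_k$, we obtain $\Delta_{k+1}\le2\tau_k$ and $\|g_{k+1}\|\le C\sqrt{\tau_k}$. Now \eqref{eq:big} gives the second inequality in \eqref{eq:exit}. Together, \eqref{eq:big} and \eqref{eq:expand} give $\|g_k\|\le C\|g_{k+1}\|^2\le C\tau_k$.
\end{proof}

\begin{theorem}\label{thm:capture}
Suppose that A1--A3 hold. Let $W$ be as in Lemma \ref{lem:exit}, $x_0\in W\setminus\{\bar x\}$ and $0<s<n$. Let Algorithm 1 use (P), or let it use (GS) or (AG) with $\omega=0$. If $\tau_0$ is sufficiently small, then for all $N$,
\begin{equation}
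\P\big(x_k\notin W\text{ for some }k\le N\big)\le C\sum_{k<N}\psi_s(\tau_k).
\label{eq:capture}
\end{equation}
The constant $C$ may depend on $x_0$. For (GS) and (AG), both $C$ and the required bound on $\tau_0$ may depend on $\theta$.
\end{theorem}

\begin{proof}
Fix $k$, write $\tau=\tau_k$, and let $X$ be the event \eqref{eq:exit}. By Lemma \ref{lem:exit}, it suffices to prove that $\P(X)\le C\psi_s(\tau)$. If $\omega>0$, Markov's inequality and \eqref{eq:many} give
\[
\P(X)\le(C\tau)^s\,\E\|g_k\|^{-s}\le C\tau^{s/2}.
\]
Let $\omega=0$, and fix $s'\in(s,n)$. We first note that
\begin{equation}
\E\|g_j\|^{-s'}\le C\tau^{-C}\qquad\text{for all }j\le k.
\label{eq:poly}
\end{equation}
For (P) this follows from \eqref{eq:many}, and (GS) accepts the same steps as (P) when $\sigma\le\theta$. For (AG) with $\sigma\le1$, \eqref{eq:AG} gives $\nu_j(a)\ge\tau^b$ for $a\le A$ and $j\le k$, where $b=\max\{1,\hat LA/\theta\}$. So \eqref{eq:many} applies with $\tau^b$ in place of $\tau$.

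On $X$ we have $a_k\ge\alpha_0\beta^{-J}$, for a deterministic integer $J=\ln(1/\tau)/(2\ln(1/\beta))+\mathcal O(1)$. Without extrapolation, $a_0\le\alpha_0$ and $a_{j+1}\le a_j/\beta$. So $X$ is empty unless $k\ge J$, and on $X$,
\[
a_{k-J+i}\ge\alpha_0\beta^{-i},\qquad i=0,\dots,J-1.
\]
Also $\|g_k\|\le1$ on $X$. Applying \eqref{eq:one} at these $J$ iterations, and then \eqref{eq:poly}, we find
\[
\P(X)\le\E\left[\|g_k\|^{-s'}\mathbf 1_X\right]\le C^J\beta^{s'J(J-1)/2}\,\E\|g_{k-J}\|^{-s'}\le C\tau^{-C}\psi_{s'}(\tau)\le C\psi_s(\tau).\qedhere
\]
\end{proof}

Theorems \ref{thm:global} and \ref{thm:capture} meet at $s=n$. To state the consequence, consider a schedule proportional to a parameter $\sigma$. We say that \emph{global convergence} holds if, for every $\sigma>0$ and every noncritical $x_0$, almost surely $f(x_k)-f^*=\mathcal O(\tau_k)$. We say that \emph{capture} holds if every local minimizer $\bar x$ has a neighborhood $W$ such that, for every $x_0\in W\setminus\{\bar x\}$, $\P(x_k\to\bar x)\to1$ as $\sigma\to0$.

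\begin{corollary}\label{cor:critical}
Suppose that A1--A3 hold, and let $\gamma_*=8\ln(1/\beta)/n$.
\begin{itemize}
\item[(a)] For (P) with $\omega=0$ and $\tau_k=\sigma\exp(-\sqrt{\gamma\ln(k+1)})$, global convergence holds if $0<\gamma<\gamma_*$, and capture holds if $\gamma>\gamma_*$.
\item[(b)] For (P) with $\omega>0$ and $\tau_k=\sigma(k+1)^{-\theta}$, global convergence holds if $0<\theta\le2/n$, and capture holds if $\theta>2/n$.
\item[(c)] For (GS) and (AG) with $\omega=0$, capture holds for every $\theta>0$.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), $\psi_s(\tau_k)=k^{-s\gamma/(n\gamma_*)+o(1)}$. In (b), $\psi_s(\tau_k)=\sigma^{s/2}(k+1)^{-s\theta/2}$. In (c), $\psi_s(\tau_k)$ decays faster than any power of $k$. The convergence statements follow from Theorem \ref{thm:global}. In the remaining cases, $\sum_k\psi_s(\tau_k)$ is finite for some $s<n$, and it tends to zero with $\sigma$ by dominated convergence. We conclude by Theorem \ref{thm:capture} and Lemma \ref{lem:exit}.
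\end{proof}

The same estimates give the time needed at a constant relaxation term. In simulated annealing, the logarithm of the time needed to leave a well is asymptotic to its depth divided by the temperature. Here the depth does not appear in the leading term.

\begin{corollary}
Suppose that A1--A3 hold, and let Algorithm 1 use (P) with $\tau_k\equiv\tau$. Let $\bar x$ be a non-global local minimizer, $x_0\in W\setminus\{\bar x\}$ and $T=\min\{k:f(x_k)\le f^*+K\tau\}$. Then, in probability as $\tau\to0$,
\[
\frac{\ln T}{\ln^2(1/\tau)}\to\frac n{8\ln(1/\beta)}\quad\text{if }\omega=0,\qquad\qquad\frac{\ln T}{\ln(1/\tau)}\to\frac n2\quad\text{if }\omega>0.
\]
\end{corollary}

\begin{proof}
Let $0<s<s'<n$. For small $\tau$ we have $x_T\notin W$, so \eqref{eq:capture} gives $\P(T\le1/\psi_s(\tau))\le C\psi_{s'}(\tau)/\psi_s(\tau)\to0$. Now let $s>n$ and $N=\lceil1/\psi_s(\tau)\rceil$, so that $qN/\ell\to\infty$. By \eqref{eq:top}, $f(x_N)\le v_{m+1}-K\tau$ for small $\tau$. Applying Lemma \ref{lem:window} to $m$ consecutive windows of length $N$, and then Lemma \ref{lem:det}(b), gives $\P(T\le(m+2)N)\to1$.
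\end{proof}

Finally, both the relaxation term and the randomness are needed for these results.

\begin{proposition}\label{prop:needed}
Suppose that A1 and A2 hold, let $r$ be sufficiently small, and let $x_0\in W\setminus\{\bar x\}$. In each of the following cases the iterates never leave $W$, and they converge to $\bar x$ or stop there.
\begin{itemize}
\item[(a)] The search is monotone, that is, $\nu_k\equiv0$.
\item[(b)] We have $\kappa=0$, no eigenvalue of $H=\nabla^2f(\bar x)$ is the reciprocal of an element of $\Lambda$, and the rule is (P) with $\tau_0$ sufficiently small (depending on $x_0$) and $\tau_k\to0$, however slowly.
\end{itemize}
\end{proposition}

\begin{proof}
The proof of Lemma \ref{lem:exit} is valid with $\tau_k\equiv0$, and then \eqref{eq:exit} is impossible. This gives (a). In case (b), $\|(I-aH)z\|\ge ca\|z\|$ for all $z$ and all $a\in\Lambda$ with $a\ge\amin$. So, for small $r$, we have $\|g_{k+1}\|\ge ca_k\|g_k\|$ whenever $x_k,x_{k+1}\in W$. This is a deterministic version of \eqref{eq:one} with $s=1$. The proof of \eqref{eq:many}, without expectations, then gives $\|g_k\|^{-1}\le C(\tau_k^{-1/2}+\|g_0\|^{-1})$ until the first exit. For small $\tau_0$, this contradicts $\|g_k\|\le C\tau_k$ in \eqref{eq:exit}.
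\end{proof}

\section{Conclusion}

We have proved an analogue of Hajek's theorem for the relaxed Armijo line search with random gradient-related directions. Under A1--A3, the critical schedule is $\exp(-\sqrt{8\ln(1/\beta)\ln k/n})$ for the usual backtracking scheme, and $k^{-2/n}$ when random extrapolation is added. Neither depends on the objective function, because at small relaxation terms the iterates leave a well by a single long step, prepared by a run of successful short ones. The same mechanism shows that the Metropolis-based methods, with these directions, find the global minimum with probability tending to one as $\sigma$ grows. We proved this for every $\theta$ in the case of \cite{GS}, but only for large $\theta$ in the case of \cite{AG}. The remaining values of $\theta$, the boundary case $\gamma=\gamma_*$, degenerate critical points and quasi-Newton directions are left open.

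\end{document}
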